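# Sharp Thresholds for Finite Approximation of Bayesian Risk Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite-horizon Bayesian risk Markov decision process (BR-MDP) can be approximated by keeping finitely many posteriors and returning a finite state controller. We study when this is possible at a size independent of the discount factor $\gamma$. We consider finite rational models with $K$ parameter values, posteriors updated from observed transitions, and normalized discounted cost. The risk measure is law-invariant and coherent, with a power bound on rare events. Let $\alpha$ be the largest probability it can ignore, which for CVaR is the risk level.

Every model admits one finite posterior set for all priors and discount factors if and only if $\alpha K\le1$. Near-optimal controllers of bounded size exist if $\alpha(K-1)<1$, whereas $\Omega((1-\gamma)^{-1/2})$ nodes can be necessary if $\alpha(K-1)>1$. If $\alpha(K-2)>1$, no algorithm approximates the long-horizon value. For CVaR at a rational level above $1/2$, this value can be approximated for two parameter values but not for three. Models with exogenous noise or common supports admit the finite posterior set for all $\alpha$ and $K$.

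## 1 Introduction

An agent controlling a Markov decision process (MDP) with unknown transitions can maintain a posterior over the candidate models. The BR-MDP of Lin, Ren, and Zhou (2022) makes this agent cautious by applying a risk measure to the current posterior at every stage. The posterior becomes part of the state, so the state space is infinite.

Lin and Zhou (2025) approach the infinite-horizon problem by growing a finite set of posteriors and returning a finite state controller. They leave the complexity of this procedure open. For fixed $\gamma$, truncating time always gives a finite approximation, but its size grows with the horizon $1/(1-\gamma)$. One would expect this growth to be avoidable. The unknown parameter never changes, so there should be only a bounded amount to learn.

We show that this expectation is correct up to a threshold and false beyond it. Under the assumptions of Section 2, the worst case over models is as follows.

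| Goal at a given accuracy | Possible if | Impossible if |
|---|---|---|
| One finite posterior set for all priors and all $\gamma$ | $\alpha K\le1$ | $\alpha K>1$ |
| Controllers of size independent of $\gamma$ | $\alpha(K-1)<1$ | $\alpha(K-1)>1$ |
| Computing the long-horizon value, rational mixtures of CVaRs | $\alpha(K-1)<1$ | $\alpha(K-2)>1$ |
| The same, CVaR at a rational level $\alpha>1/2$ | $K\le2$ | $K\ge3$ |

The reason is that nested risk acts as an adversary who reweights the posterior and may exclude any set of mass at most $\alpha$. If $\alpha K<1$, it can never exclude the most likely parameter value, and this forces learning to end. If $\alpha K>1$, it can exclude each value in turn and steer the posterior forever. Each additional parameter value can then store a counter.

Our contributions are an approximation scheme with horizon-free error bounds, and constructions that locate its limits. Section 2 gives the background, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

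## 2 Background

### 2.1 Related Literature

The analyses of Lin and Zhou (2025) and of Ma, Chen, and Xu (2024) use the contraction property at a fixed discount factor. Wang and Zhou (2023) obtain a finite state space by holding the posterior fixed during planning.

The lower bound of Lin and Zhou (2025) is derived from concavity of the value in the posterior. We cannot use this property, because it fails for CVaR at every level $\alpha>0$. Let a coin have heads probability $1$ with prior probability $p$, and $1/2$ otherwise. Charge a cost if the first two tosses are heads. With $\kappa=1/(1-\alpha)$ and $p$ small, the value is proportional to
$$(1+\kappa p)\Big(1+\frac{2\kappa p}{1+p}\Big)=1+3\kappa p+2\kappa(\kappa-1)p^2+O(p^3),$$
which is strictly convex near zero.

The closest positive results concern multi-environment MDPs without nested risk. Chatterjee, Doyen, Raskin, and Sankur (2025) and Bordais and Raskin (2026) approximate their parity values. From the latter we borrow the ideas of discarding unlikely parameter values and counting informative steps. Their analysis uses a fixed true environment and a value that is Lipschitz in the prior. Neither is available here uniformly in $\gamma$. We also use end components (de Alfaro 1997).

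For partially observable MDPs, where the hidden state changes, long-run approximation is undecidable (Madani, Hanks, and Condon 2003), although finite memory suffices (Chatterjee, Saona, and Ziliotto 2022). Latha et al. (2026) prove undecidability for static risk objectives in such models. Ziliotto (2016) shows that discounted values of hidden stochastic games can oscillate. Our hidden parameter is constant and takes few values. Our reductions use counter machines (Minsky 1967) and the device of announcing and challenging zero tests, as in Niskanen, Potapov, and Reichert (2016).

### 2.2 Preliminary: Bayesian Risk MDPs

A *model* has finite state, action and parameter sets $\mathcal S,\mathcal A,\Theta$, with $|\Theta|=K$. Its costs $C(s,a,s')$ lie in $[0,1]$, and its transition probabilities $P_\theta(s'|s,a)$ are multiples of $1/b$ for an integer $b\ge2$. Let $\mathcal M$ be the set of distributions on $\Theta$. After a transition, the posterior is $\mu^{sas'}(\theta)\propto\mu(\theta)P_\theta(s'|s,a)$. The normalized optimal value solves
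$$V_\gamma(s,\mu)=\min_a\rho_\mu\Big(\theta\mapsto\sum_{s'}P_\theta(s'|s,a)\big[(1-\gamma)C(s,a,s')+\gamma V_\gamma(s',\mu^{sas'})\big]\Big),\tag{1}$$
where $\rho_\mu$ is the risk measure under $\theta\sim\mu$. All errors are measured on this scale. The *long-horizon value* is $\liminf_{\gamma\uparrow1}V_\gamma$.

A model has *common supports* if the support of $P_\theta(\cdot|s,a)$ never depends on $\theta$. It has *exogenous noise* if $s'$ is a function of $(s,a,\xi)$ that records $\xi$, where the law $f_\theta$ of $\xi$ does not depend on $(s,a)$. Lin and Zhou (2025) formulate their problem with exogenous noise, and their algorithm indexes posteriors by transitions as in (1). Our negative results require models outside both classes.

A *finite state controller* has finitely many memory nodes. It chooses actions from its node and the state, and updates its node from the observed transition, possibly at random. Its value $V^\pi_\gamma$ is always evaluated with the true posterior.

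### 2.3 Preliminary: Risk Measure

**Assumption 2.1.** The risk measure $\rho$ is law-invariant and coherent on an atomless probability space. There are $\kappa\ge1$ and $\beta\in(0,1]$ such that $g(p)\le\kappa p^\beta$, where $g(p)$ is the risk of the indicator of an event of probability $p$.

This is assumed throughout. The bound holds whenever $\rho$ is finite on some $L^q$ with $q<\infty$. The function $g$ is nondecreasing and subadditive, hence continuous. Define
$$h(p)=1-g(1-p),\qquad \alpha=\max\{p:h(p)=0\}<1.$$
For $\mathrm{CVaR}_\alpha$ we have $h(p)=(p-\alpha)^+/(1-\alpha)$ and $\beta=1$. A *rational mixture of CVaRs* is a finite convex combination of CVaRs with rational weights and levels. Its $\alpha$ is its smallest level, the mean having level zero.

By the dual representation (Föllmer and Schied 2016, Chapter 4), $\rho_\mu(Z)=\max_{\nu\in\mathcal U(\mu)}\sum_\theta\nu(\theta)Z(\theta)$ for a compact convex set $\mathcal U(\mu)\subseteq\mathcal M$ containing $\mu$. Thus, for $B\subseteq\Theta$,
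$$\min_{\nu\in\mathcal U(\mu)}\nu(B)=h(\mu(B)),\qquad\max_{\nu\in\mathcal U(\mu)}\nu(B)=g(\mu(B)).\tag2$$
If $0\le Z\le1$ and its laws under $\mu$ and $\mu'$ are within total variation distance $\Delta$, then coupling and subadditivity give
$$|\rho_\mu(Z)-\rho_{\mu'}(Z)|\le\kappa\Delta^\beta.\tag3$$

We use the standard game form of nested risk (Iyengar 2005; Ruszczyński 2010). After seeing $a_t$, *nature* chooses $\nu_t\in\mathcal U(\mu_t)$, and $s_{t+1}$ is drawn from $\sum_\theta\nu_t(\theta)P_\theta(\cdot|s_t,a_t)$. Write $\mathbb Q$ for the resulting law. Then $V_\gamma^\pi$ is the supremum of $\mathbb E_{\mathbb Q}[(1-\gamma)\sum_t\gamma^tC_t]$ over nature's strategies, and $V_\gamma=\min_\pi V^\pi_\gamma$.

## 3 Algorithm and Analysis

### 3.1 Learning under Nested Risk

Under $\mathbb Q$ the posterior need not be a martingale. The next two lemmas replace that property.

At time $t$, divide $\Theta$ into *classes* with equal $P_\theta(\cdot|s_t,a_t)$. Let $d_t$ be the posterior mass outside a heaviest class. For $d_*\in(0,1/2]$ and $m\in(0,1]$, set
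$$r=\beta/2,\qquad X_t=d_t^r+\frac{\mathbf 1\{d_t\ge d_*\}}{\log(1/d_*)},\qquad W=\{\mu:\max_\theta\mu(\theta)<m\}.$$
Both lemmas hold for every policy and every strategy of nature. Their constants depend only on $\rho,K,b,m$.

**Lemma 3.1.** *Suppose $m>\alpha$ or the model has common supports. Let $\mu_0(\theta^*)\ge m$, and let $\mathbb P^*$ be the law of the process when the true parameter is $\theta^*$. There are constants $M_0,p>0$ and an event $G$ such that $\mathbb P^*(G)\ge p$, $\sum_tX_t\le M_0$ on $G$, and $\mathbb Q(F)\ge p\,\mathbb P^*(F\cap G)$ for every event $F$.*

**Lemma 3.2.** *If $m>\alpha$, there is a constant $M$ such that, for every prior and every $x\ge0$,*
$$\mathbb Q\Big(\sum_tX_t\mathbf 1\{\mu_t\notin W\}>x\Big)\le2e^{-x/M}.$$
*The indicator can be omitted if $\alpha K\le1$, or if the model has common supports or exogenous noise.*

### 3.2 One Posterior Set for All Horizons

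Given $\eta,\tau>0$, define a rounding map $R$ as follows. Divide $\mu$ by its largest entry and set entries below $\eta$ to zero. Round the others up to integer powers of $1+\tau$, and normalize. The set $\hat{\mathcal M}=R(\mathcal M)$ is finite, and $R$ fixes its points. Call $\mu$ *thin* if $R\mu$ has a zero entry.

> **Algorithm 1: Rounded BR-MDP**
>
> 1. For $\hat\mu\in\hat{\mathcal M}$, replace the Bayes update by $R(\hat\mu^{sas'})$. If the transition is impossible under $\hat\mu$, leave $\hat\mu$ unchanged.
> 2. Solve (1) on $\mathcal S\times\hat{\mathcal M}$ with this update, obtaining $\hat V_\gamma$.
> 3. Return the controller $\hat\pi$ that starts at node $R\mu_0$, uses this update, and plays a minimizing action.

**Theorem 3.3.** *Suppose $\alpha K\le1$, or the model has common supports or exogenous noise. For $\epsilon\in(0,1/2]$ there are $\eta,\tau$, depending only on $\rho,K,b,\epsilon$, such that*
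$$|\hat{\mathcal M}|=O\big(\epsilon^{-(K-1)/\beta}\operatorname{polylog}(1/\epsilon)\big)$$
*and, for all $\gamma,s,\mu$,*
$$\hat V_\gamma(s,R\mu)-\epsilon\le V_\gamma(s,\mu)\le V_\gamma^{\hat\pi}(s,\mu)\le\hat V_\gamma(s,R\mu)+\epsilon.$$
*If instead only $\alpha(K-1)<1$ is assumed, the same holds for all thin $\mu$.*

The posterior set does not depend on $\gamma$, $|\mathcal S|$ or $|\mathcal A|$. The hidden constants depend on $\rho,K,b$ and can be very large. For general models, the condition $\alpha K\le1$ is exact.

**Theorem 3.4.** *If $\alpha K>1$, there are a one-action model and a state $s$ with the following property. For every finite partition of $\mathcal M$ and every $\delta>0$, there are $\gamma$ and $\mu,\mu'$ in the same cell with $V_\gamma(s,\mu)<\delta$ and $V_\gamma(s,\mu')>1-\delta$.*

This also rules out convex interpolation on a finite set with weights independent of $\gamma$, since posteriors can be grouped by their approximate weights.

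### 3.3 Finite State Controllers

A controller may be tailored to the prior, and this moves the threshold by one parameter value. In the new range nature can prolong learning. However, whenever this would require many posteriors, the agent can force the parameter to be revealed at little loss.

**Theorem 3.5.** *Suppose $\alpha(K-1)<1$. For every model and $\epsilon>0$ there is $n$ such that, for every initial state, prior and $\gamma$, some controller with at most $n$ nodes is $\epsilon$-optimal. If $\rho$ is a rational mixture of CVaRs and the costs and prior are rational, then $\lim_{\gamma\uparrow1}V_\gamma$ exists and can be computed to any accuracy.*

**Theorem 3.6.** *Suppose $\alpha(K-1)>1$ and let $\delta>0$. There are a model, an initial state, a prior and $c>0$ such that, for every $\gamma$, we have $V_\gamma\le\delta$, while every controller with at most $c(1-\gamma)^{-1/2}$ nodes has $V^\pi_\gamma\ge1-\delta$.*

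### 3.4 Computability of the Long-Horizon Value

**Theorem 3.7.** *Fix $\delta\in(0,1/2)$, and suppose that either*

*(a) $\alpha(K-2)>1$, or*

*(b) $\rho=\mathrm{CVaR}_\alpha$ with rational $\alpha>1/2$, and $K\ge3$.*

*No algorithm, given a rational model with $K$ parameter values, an initial state and a rational prior, distinguishes long-horizon value at most $\delta$ from long-horizon value at least $1-\delta$. In case (a) there is also an instance with $\liminf_{\gamma\uparrow1}V_\gamma\le\delta$ and $\limsup_{\gamma\uparrow1}V_\gamma\ge1-\delta$.*

Theorems 3.5 and 3.7 together give the following.

**Corollary 3.8.** *For CVaR at a rational level above $1/2$, the long-horizon value of rational instances can be approximated by an algorithm if and only if $K\le2$. For a rational mixture of CVaRs, it can be approximated for every $K$ if and only if the mixture gives positive weight to the mean.*

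The first statement covers the levels $0.8$ and $0.95$ used by Lin and Zhou (2025).

## 4 Conclusion

Finite posterior sets and finite state controllers approximate BR-MDPs uniformly in the horizon when the risk measure cannot ignore too much, or when the model has exogenous noise or common supports. Otherwise the posterior can serve as unbounded memory, and a few parameter values make approximation undecidable.

Two cases remain open. One is controller size at $\alpha(K-1)=1$. The other is computability for $\alpha(K-2)\le1\le\alpha(K-1)$ outside case (b) of Theorem 3.7.

## References

Bordais, B., and Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Chatterjee, K., Doyen, L., Raskin, J.-F., and Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

Chatterjee, K., Saona, R., and Ziliotto, B. 2022. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research* 47.

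de Alfaro, L. 1997. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University.

Föllmer, H., and Schied, A. 2016. *Stochastic Finance*, 4th edition. De Gruyter.

Iyengar, G. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30.

Khinchin, A. 1964. *Continued Fractions*. University of Chicago Press.

Latha, D., Reji, D., Žikelić, Đ., and Krishna, S. 2026. Reward objectives for robust (PO)MDPs. arXiv:2610.26568.

Lin, Y., Ren, Y., and Zhou, E. 2022. Bayesian risk Markov decision processes. *NeurIPS*.

Lin, Y., and Zhou, E. 2025. Approximate bilevel difference convex programming for Bayesian risk Markov decision processes. *AAAI*. arXiv:2301.11415.

Ma, W., Chen, Z., and Xu, H. 2024. A Bayesian composite risk approach for stochastic optimal control and Markov decision processes. arXiv:2412.16488.

Madani, O., Hanks, S., and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.

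Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Niskanen, R., Potapov, I., and Reichert, J. 2016. Undecidability of two-dimensional robot games. *MFCS*.

Ruszczyński, A. 2010. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming* 125.

Shapley, L. 1953. Stochastic games. *PNAS* 39.

Wang, Y., and Zhou, E. 2023. Bayesian risk-averse Q-learning with streaming observations. arXiv:2305.11300.

Ziliotto, B. 2016. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability* 44.

## Appendix: Technical Proof

### Proof of Lemma 3.1

First suppose $m>\alpha$, and put $m_0=(\alpha+m)/2$. Let $L_t(\theta)=\mu_t(\theta)/\mu_t(\theta^*)$, and let $D_t$ be the complement of the class of $\theta^*$. Under $\mathbb P^*$, the process $1/\mu_t(\theta^*)=\sum_\theta L_t(\theta)$ is a nonnegative supermartingale. Hence $\mu_t(\theta^*)\ge m_0$ for all $t$ with probability at least $1-m_0/m$.

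If $\theta\notin D_t$, then $L_t(\theta)$ does not change. If $\theta\in D_t$, the two transition laws are at total variation distance at least $1/b$. By Jensen's inequality, the conditional mean of $L_{t+1}(\theta)^r$ is then at most $L_t(\theta)^r$ times
$$\Big(\sum_{s'}\sqrt{P_\theta(s')P_{\theta^*}(s')}\Big)^{2r}\le q:=(1-b^{-2})^r<1.$$
Let $L^{(j)}(\theta)$ be the ratio after $j$ such steps, or zero if fewer occur. Then
$$\mathbb E^*\big[L^{(j)}(\theta)^r\big]\le q^jL_0(\theta)^r.\tag4$$

Since $d_t\le\mu_t(D_t)\le\sum_{\theta\in D_t}L_t(\theta)$, we obtain
$$\mathbb E^*\sum_t\mu_t(D_t)^r\le\frac K{m(1-q)},$$
$$\mathbb E^*\#\{t:d_t\ge d_*\}\le K\sum_{j\ge0}\min\{1,(K/d_*)^rq^j/m\}=O(\log(1/d_*)).$$
Let $G$ be the event that $\mu_t(\theta^*)\ge m_0$ for all $t$ and that both $\sum_t\mu_t(D_t)^r$ and $\sum_tX_t$ are at most $M_0$. For large $M_0$, Markov's inequality gives $\mathbb P^*(G)\ge(1-m_0/m)/2$.

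The ratio of the one-step probabilities under $\mathbb Q$ and $\mathbb P^*$ is at least $1-\nu_t(D_t)$. On $G$, (2) gives
$$1-\nu_t(D_t)\ge h(m_0)>0,\qquad \nu_t(D_t)\le\kappa\mu_t(D_t)^r.$$
Because $1-x\ge e^{-x/(1-x)}$, every finite product of these ratios along a path in $G$ is at least $e^{-\kappa M_0/h(m_0)}$. This proves the last assertion for cylinders, and hence for all events.

With common supports, take $m_0=m/2$. The one-step ratio is at least $\max\{1-\nu_t(D_t),1/b\}\ge e^{-b\nu_t(D_t)}$, and the same argument applies. ∎

### Proof of Lemma 3.2

From any history with $\mu_t\notin W$, Lemma 3.1 shows that the remaining sum is at most $M_0$ with conditional probability at least $p^2$. Each time the sum has grown by more than $M_0$, apply this again at the next time outside $W$. Since $X_t\le3$, the sum exceeds $j(M_0+3)$ with probability at most $(1-p^2)^j$. This proves the first claim.

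If $\alpha K<1$ or the supports are common, take $m=1/K$, so that $W$ is empty. In the remaining two cases, we show that from $W$, with probability bounded below, only a bounded sum accumulates before $W$ is left. The same restart argument then applies.

*The case $\alpha K=1$.* Take $m$ slightly above $1/K$, so that $W$ is a small neighborhood of the uniform distribution. Nothing changes until a step with $d_t>0$. At that step choose $\theta$ with $\nu_t(\theta)\ge1/K$. There are $\theta'$ and $s'$ with $P_\theta(s')\ge P_{\theta'}(s')+1/b$. This outcome has probability at least $1/(Kb)$ and multiplies $\mu(\theta')/\mu(\theta)$ by at most $1-1/b$. It therefore leaves $W$ if $m$ is close enough to $1/K$.

*Exogenous noise.* By law invariance, merge parameter values with equal $f_\theta$. Take $m=(1+\alpha)/2$ and choose $\theta$ with $\nu_t(\theta)\ge1/K$. By (2), $\mu_t(\theta)\ge(\kappa K)^{-1/\beta}$.

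If some outcome of $f_\theta$ is impossible under another value in the support of $\mu_t$, the support shrinks with probability at least $1/(Kb)$. This can happen fewer than $K$ times.

Otherwise, a fixed sequence of $jb$ outcomes with empirical distribution $f_\theta$ has probability at least $b^{-jb}$, whatever nature does. By Pinsker's inequality it multiplies $\mu(\theta')/\mu(\theta)$ by at most $e^{-2j/b}$ for every $\theta'\ne\theta$. A bounded $j$ takes the posterior out of $W$. ∎

### Proof of Theorem 3.3

It suffices to obtain error $O(\epsilon)$ and rescale. With $M$ from Lemma 3.2 and a large integer $A=A(\rho,K,b)$, set
$$\eta=\epsilon^A,\qquad d_*=\eta^2,\qquad J=M\log(2/\epsilon),$$
$$N=\lceil J\log(1/d_*)\rceil+1,\qquad \tau=1/\lceil2N(N/\epsilon)^{1/\beta}\rceil.$$
Then $(1+\tau)^N\le1+(\epsilon/N)^{1/\beta}\le2$. The size bound follows from
$$|\hat{\mathcal M}|\le K\big(2+\log(1/\eta)/\log(1+\tau)\big)^{K-1}.$$

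Run the true process under any policy and any strategy of nature, and compute the rounded posterior $\hat\mu_t$ alongside it. Its support $B_t$ can only shrink. Let $\sigma$ be the first time $t$ at which $\sum_{u\le t}X_u>J$, or $\mu_t(\theta)>\sqrt\eta$ for some $\theta\notin B_t$. A transition that is impossible under $\hat\mu_t$ triggers $\sigma$.

*Step 1: rounding errors.* We claim that before $\sigma$, the odds between members of $B_t$ under $\mu_t$ and $\hat\mu_t$ agree within a factor $(1+\tau)^N$.

While this holds, every member of $B_t$ has true mass at least $\eta/(4K)\ge d_*$. Hence $d_t\ge d_*$ whenever $B_t$ meets two classes, and this happens at most $N-1$ times before $\sigma$. Only these steps and the initial rounding add an error, each by a factor at most $1+\tau$. The claim follows by induction.

It also follows that a value discarded at a time $t\le\sigma$ has true mass at most $2\eta$ at that time.

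*Step 2: discarded values rarely return.* Let $H$ be a class of positive mass with law $P_H$, and let $P_{\mu_t}=\sum_\theta\mu_t(\theta)P_\theta$. Since $P_{\mu_t}\ge\mu_t(H)P_H$, Jensen's inequality gives
$$\sum_{s'}P_H(s')\big(P_\theta(s')/P_{\mu_t}(s')\big)^r\le\mu_t(H)^{-r}.$$
So the conditional mean of $\mu_{t+1}(\theta)^r$ is at most $\mu_t(\theta)^r$ times
$$\sum_H\nu_t(H)\mu_t(H)^{-r}\le(1-d_t)^{-r}+K\kappa d_t^{\beta-r}\le1+c_1d_t^r,\qquad c_1=K(1+\kappa).$$
Here we used $1-d_t\ge1/K$. Thus $\mu_t(\theta)^r\exp(-c_1\sum_{u<t}d_u^r)$ is a supermartingale. Apply the maximal inequality from the time $\theta$ is discarded. Together with Lemma 3.2, this gives, for large $A$,
$$\mathbb Q(\sigma<\infty)\le\epsilon+K(2\sqrt\eta)^re^{c_1J}\le2\epsilon.$$

For the last assertion of the theorem, choose $m\in(\alpha,1/(K-1))$. If $\mu_0$ is thin, then until a discarded value exceeds $\sqrt\eta$ we have $\max_\theta\mu_t(\theta)\ge(1-\sqrt\eta)/(K-1)\ge m$. The first part of Lemma 3.2 therefore gives the same bound.

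*Step 3: Bellman errors.* Let $Z_t$ be the function of $\theta$ inside the risk measure in the rounded equation at $(s_t,\hat\mu_t,a_t)$. It lies in $[0,1]$ and is constant on classes. Put $e_t=|\rho_{\mu_t}(Z_t)-\rho_{\hat\mu_t}(Z_t)|$.

Before $\sigma$, the distance between $\mu_t$ and $\hat\mu_t$ is at most $K\sqrt\eta+(\epsilon/N)^{1/\beta}\le2(\epsilon/N)^{1/\beta}$. Also $\hat\mu_t\le4\mu_t$, so their distributions over classes are within distance $4d_t$. In (3), use the first bound at the at most $N$ steps with $d_t\ge d_*$, and the second at all other steps. This yields
$$\sum_{t<\sigma}e_t\le2\kappa\epsilon+4\kappa d_*^rJ\le3\kappa\epsilon.$$

Under $\hat\pi$, every choice of nature satisfies $\nu_t\cdot Z_t\le\hat V_\gamma(s_t,\hat\mu_t)+e_t$. Under any policy, the choice attaining $\rho_{\mu_t}(Z_t)$ satisfies $\nu_t\cdot Z_t\ge\hat V_\gamma(s_t,\hat\mu_t)-e_t$. Multiply by $\gamma^t$, take expectations, and telescope up to $\sigma$. The discrepancy after $\sigma$ is at most one, so both bounds hold with error $(2+3\kappa)\epsilon$. ∎

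### Proof of Theorem 3.4

The following conventions apply to all our constructions. Let $k=\lfloor1/\alpha\rfloor+1$, so that $k\alpha>1$. Choose rationals $\lambda,\zeta\in(0,1)$ with
$$(1+\zeta)/(k\lambda)\le\alpha.\tag5$$
Unused parameter values receive zero prior mass. Posteriors are written as unnormalized weights. There are absorbing states $\mathsf{good}$ and $\mathsf{bad}$, with costs $0$ and $1$. Other costs are zero unless specified.

The step $\mathrm{Shrink}(\theta,x)$ moves to $\mathsf{good}$ with probability $1-x$ under $\theta$, and otherwise continues to the next step. Under every other value it continues surely. Continuing multiplies the weight of $\theta$ by $x$. By (2), the least probability of $\mathsf{good}$ that nature can achieve is $(1-x)h(\mu(\theta))$, which is zero when $\mu(\theta)\le\alpha$.

Consider the loop $\mathrm{Shrink}(1,\lambda),\dots,\mathrm{Shrink}(k,\lambda)$, with cost $1$ at each step. A full pass restores the posterior. Let $\ell(\mu)$ be the least probability of leaving during a pass. This function is continuous and is positive at a Dirac posterior. By (5) it vanishes at the uniform posterior on $\{1,\dots,k\}$. So there are $\mu^j$ with $0<\ell(\mu^j)\to0$.

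For fixed $j$, $V_\gamma(s,\mu^j)\to0$ as $\gamma\uparrow1$. For fixed $\gamma$, $V_\gamma(s,\mu^j)\to1$ as $j\to\infty$. Some cell contains infinitely many $\mu^j$. Choose one of them, then $\gamma$, then a sufficiently late one. ∎

### Proof of Theorem 3.5

Assume $K\ge2$ and fix $m\in(\alpha,1/(K-1))$. In $W$, every parameter value has mass at least $m_1=1-(K-1)m>0$, and any two together have mass greater than $m$. Take $R$ from the last part of Theorem 3.3. Below, *bounded* means bounded in terms of $\rho$, the model and $\epsilon$ only.

A successor of $(s,a)$ is *common* if it is possible under every $\theta$. It then has probability at least $1/b$, whatever nature does. Any other possible successor is an *exit*, and the values under which some exit is possible are the *owners* of $(s,a)$.

If $\theta$ is the only owner, an exit reveals $\theta$, and its conditional law does not depend on nature. In that case let $w(s,a)$ be the mean of $(1-\gamma)C+\gamma V_\gamma(s',\delta_\theta)$ given an exit.

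A *component* $E$ is a nonempty set of state-action pairs, each with at most one owner, whose states are closed and strongly connected under their common transitions. It is *flat* if each of its cycles has the same likelihood under all $\theta$. It is *escapable* if it is not flat and every $\theta$ owns a pair in it. For escapable $E$, let $w(E)$ be the largest $w(s,a)$ in $E$.

*Step 1: escaping.* In an escapable component, choose uniformly among its actions. Odds in $W$ are bounded, so repeating a cycle with unequal likelihoods gives a path of bounded length along which the posterior leaves $W$. This path has probability bounded below.

Outside $W$, apply Lemma 3.1. Since $\theta^*$ owns a pair, an exit occurs within a bounded time with $\mathbb P^*$-probability at least $1-p/2$. It therefore does so with $\mathbb Q$-probability at least $p^2/2$.

By restarting, the expected exit time is at most a bounded $T$. Exiting and then playing optimally for the revealed parameter costs at most $w(E)+T(1-\gamma)$.

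*Step 2: a finite game.* Let $F_N$ be the set of posteriors obtainable from $\mu_0$ by at most $N$ Bayes updates, along arbitrary triples $(s,a,s')$. Modify the BR-MDP as follows.

- At a thin posterior, stop with payoff $\hat V_\gamma(s,R\mu)$.
- At any other posterior outside $F_N$, stop with payoff $1$.
- At a state of an escapable component $E$, the agent may stop with payoff $w(E)$.

Let $\tilde V_\gamma$ be the value of this finite game. By Step 1 and Theorem 3.3, an optimal stationary policy for it gives a controller with true value at most $\tilde V_\gamma+\epsilon+T(1-\gamma)$. Its size is bounded if $N$ is. We will show that $\tilde V_\gamma\le V_\gamma+4\epsilon$ for a bounded $N$.

*Step 3: a stopping rule.* Interpret discounting as termination with probability $1-\gamma$ after each step, with that step's cost as the payoff. Let the agent follow an optimal policy for (1). Let $Y_t$ be $V_\gamma(s_t,\mu_t)$ before termination and the payoff afterwards.

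Against any strategy of nature, $1-Y_t$ is a submartingale in $[0,1]$. So along any increasing sequence of stopping times,
$$\mathbb E\sum_i(Y_{t_{i+1}}-Y_{t_i})^2\le1.\tag6$$
Start a new *epoch* whenever $Y_t$ differs by more than $\epsilon$ from its value $v$ at the start of the current epoch. By (6), the expected number of epochs is at most $1+\epsilon^{-2}$.

Within an epoch, call a pair *cheap* if it has no owner, or has one owner and $w(s,a)\le v+2\epsilon$. The maximal components of cheap pairs have disjoint state sets. The agent stops as soon as the state lies in an escapable one, paying at most $Y_t+3\epsilon$.

*Step 4: counting.* Follow the process until the agent stops, the process terminates, or the posterior is thin. Steps that are not cheap have bounded expected number, as we check in three cases.

- Outside $W$, such a step has $d_t\ge\eta/K\ge d_*$, so Lemma 3.2 applies.
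- In $W$ with at least two owners, an exit has probability at least $h(m)/b$, and it makes the posterior thin.
- In $W$ with one owner, $w(s_t,a_t)>Y_t+\epsilon$. The choice $\nu=\mu_t$ would give an exit probability of at least $m_1/b$, and $Y$ is a supermartingale under that choice too. So given some common successor, the mean of $Y_{t+1}$ is at most $Y_t-\epsilon m_1/b$. Under nature's actual choice, the expected squared increment is therefore at least $\epsilon^2m_1^2/b^3$. Now apply (6).

Cut time into *blocks* at these steps and at changes of epoch. The expected number of blocks is bounded.

Within a block, regard each maximal component and each remaining state as one vertex. Call a cheap pair *transient* if it lies in no maximal component. We can order the vertices so that every transient pair has a common successor at an earlier vertex. Indeed, if the greedy construction of this order stalled, each remaining vertex would have a transient pair whose common successors all remain. A closed strongly connected class of these vertices would give a component containing a transient pair, a contradiction.

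So at any time, with probability at least $b^{-|\mathcal S|}$, the block contains at most $|\mathcal S|$ further transient steps. Hence the expected numbers of transient steps and of sojourns in maximal components are bounded.

Consider a sojourn in a component that is neither flat nor escapable. Some $\theta^*$ owns no pair in it. Call a step *informative* if it has more than one class. At each such step, some $\theta$ lies outside the class of $\theta^*$.

Until the posterior is thin, all ratios $L_t(\theta)$ lie in $[\eta,1/\eta]$. By (4), for a bounded $n$ the sojourn has at most $n$ further informative steps with $\mathbb P^*$-probability at least $1/2$. All successors under $\theta^*$ are common, and uninformative steps have the same law under $\mathbb P^*$ and $\mathbb Q$. The same event therefore has $\mathbb Q$-probability at least $b^{-n}/2$. By restarting, the sojourn has a bounded expected number of informative steps.

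Finally, any path in a flat component changes the posterior as a path of length less than $|\mathcal S|$ does, since its cycles can be deleted.

Thus all posteriors visited lie in $F_{N'}$ for a random $N'$ of bounded mean. For a bounded $N$, the process leaves $F_N$ with probability at most $\epsilon$. Outside that event the payoff is at most $Y+3\epsilon$, so optional stopping gives $\tilde V_\gamma\le V_\gamma+4\epsilon$.

*Step 5: conclusion.* If $1-\gamma\le\epsilon/T$, the controller is $6\epsilon$-optimal and $|\tilde V_\gamma-V_\gamma|\le4\epsilon$. For smaller $\gamma$, it suffices to remember a bounded initial part of the history.

For a rational mixture of CVaRs, $\mathcal U(\mu)$ is a computable rational polytope at each rational $\mu$. The game of Step 2, with its stopping payoffs expanded into subgames, is then a finite turn-based stochastic game whose rational data do not depend on $\gamma$. It has optimal deterministic stationary strategies (Shapley 1953). So $\tilde V_\gamma$ is a min-max of finitely many computable bounded rational functions of $\gamma$, and it has a computable limit. All bounds above are effective and $\epsilon$ is arbitrary, which proves the second assertion. ∎

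### Proof of Theorem 3.6

We obtain errors $O(\delta)$ and rescale at the end.

*Counters.* Give the values $1,\dots,k$ weight one. Choose $\Lambda=\lambda^{-j}$ with $g(1/\Lambda)\le\delta$. A counter with content $c\ge0$ is an additional parameter value $x$ of weight $\zeta\Lambda^{-2c}$.

To increment it, apply $\mathrm{Shrink}(x,\lambda)$ a total of $2j$ times. To decrement it when $c\ge1$, make $2j$ passes that shrink every other value by $\lambda$, renormalizing after each pass.

Throughout, the weights of $1,\dots,k$ lie in $[\lambda,1]$ and counter weights are at most $\zeta$. By (5), nature can exclude any single value, and also the pair $\{1,x\}$.

*Audits.* To test a counter, the agent announces "zero" or "positive". The next step moves to an audit state with probability $1-\lambda$ under $x$ and $(1-\lambda)\zeta/\Lambda$ under value $1$. Otherwise it continues. Shrink steps then bring the total factor of every value to $\lambda$, restoring the posterior.

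By choosing $\nu=\mu$ at the first step and excluding each shrunk value, nature reaches the audit state with probability bounded below and never reaches $\mathsf{good}$. Repeat the procedure a fixed number of times, so that this probability becomes at least $1-\delta$.

At the audit state only $x$ and $1$ remain, with odds $\Lambda^{1-2c}$. After "zero", value $1$ leads to $\mathsf{bad}$ and $x$ leads to $\mathsf{good}$. After "positive", the roles are reversed. The value leading to $\mathsf{bad}$ has mass at most $1/\Lambda$ if the announcement was true, and at least $1-1/\Lambda\ge1-\delta$ if it was false. Therefore:

- **(A)** If all announcements are true, an audit leads to $\mathsf{bad}$ with total probability at most $\delta$, since at most one audit state is ever entered.
- **(B)** Nature can keep the program running surely until the first false announcement. It can then reach $\mathsf{bad}$ within a fixed time with probability at least $1-2\delta$.

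*The model.* Use one counter, initially zero, so that $k+1\le K$ values suffice. Each round has an audited announcement followed by a fair coin toss independent of $\theta$. Heads increments the counter. Tails decrements it if the announcement was "positive". By (A), $V_\gamma\le\delta$.

Fix a controller with $n$ nodes and let nature play as in (B). Suppose a round starts at node $v$ with content $i\ge1$. Let $e(v,i)$ be the probability that all announcements are true up to and including the one made when the counter reaches zero.

On that event, the net displacement at the first announcement "zero" is $-i$. The law of the controller's observations along the program does not depend on $i$, so $\sum_ie(v,i)\le1$. Hence some $i\le\lceil n/\delta\rceil$ satisfies $e(v,i)\le\delta$ for every $v$.

With probability at least $1-\delta$, the reflected walk visits $i$ and then zero within $O(n^2)$ rounds. Thus a false announcement occurs within that time with probability at least $1-2\delta$. By (B),
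$$V^\pi_\gamma\ge(1-2\delta)^2\gamma^{O(n^2)}.$$
This is at least $1-5\delta$ when $n\le c(1-\gamma)^{-1/2}$ and $c$ is small. ∎

### Proof of Theorem 3.7

A two-counter machine has increment instructions, a halting instruction, and tests that either find a counter zero or decrement it. Whether such a machine halts from zero counters is undecidable (Minsky 1967).

**Case (a).** Implement the machine with two counters and audited tests, as in the previous proof. Send the halting instruction to $\mathsf{bad}$. If the machine does not halt, (A) gives $V_\gamma\le\delta$ for all $\gamma$. If it halts, then under (B) halting or a false announcement occurs within a time independent of the policy. Hence $\liminf V_\gamma\ge1-2\delta$.

For oscillation, use a machine that sets one counter to one and then repeatedly transfers the content to the other counter, multiplying it by a large integer $D$. Charge cost $1$ during transfers in one direction and $0$ in the other. Let $A_\gamma$ be the normalized discounted cost of the correct run. By (A) and (B),
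$$A_\gamma-2\delta-O(1-\gamma)\le V_\gamma\le A_\gamma+\delta.$$
The durations $T_j$ of the transfers satisfy $T_{j+1}/T_j\to D$. At $1-\gamma=\sqrt D/T_j$ with $j$ large, $A_\gamma$ is within $O(D^{-1/2})$ of the per-step cost of transfer $j$. Taking $D$ large and rescaling $\delta$ proves the claim.

**Case (b).** We now store both counters in a bounded range of odds.

*Registers.* Use values $0,1,2$ with weights $\zeta,u_1,u_2$, where initially $u_1=u_2=1$. Choose rationals $1<y<z$ such that $\omega=\log y/\log z$ is irrational. We maintain
$$u_i=y^{c_i}z^{n_i}\in(1/z,z),\qquad c_i,n_i\in\mathbb Z.$$
Then $u_i=1$ if and only if $c_i=0$.

Shrink steps implement multiplication of $u_i$ by $y^{\pm1}$ or $z^{\pm1}$. Take $z,\lambda$ close to one and $\zeta$ small. While $u_i\in[z^{-3},z^3]$, the sets $\{0,1\}$ and $\{0,2\}$ have mass close to $1/2<\alpha$ at every intermediate step, so nature can exclude them.

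*Claims.* The agent will claim $u_i>v$ or $u_i<v$, where $v\in\{1/z,1,z\}$. Each claim is audited as before, with the audit state possible only under $0$ and $i$. Choose the two entry probabilities to be at most $1-\lambda$, in a ratio such that at the audit state
$$\frac{\mu(i)}{\mu(0)}=\frac{u_i}{v}\cdot\frac\alpha{1-\alpha}\ \text{ for the claim }u_i>v,\qquad\frac{\mu(0)}{\mu(i)}=\frac v{u_i}\cdot\frac\alpha{1-\alpha}\ \text{ for the claim }u_i<v.$$

From there, enter a loop with cost $1$ that shrinks by $\lambda$ first the value in the numerator and then the other value. The second value has mass below $\alpha$ at its turn. The first has mass above $\alpha$ exactly when the claim is true.

After a false claim, the loop therefore has value $1$. After a true claim, $h(p)=(p-\alpha)^+/(1-\alpha)$ shows that each pass leaves the loop with probability $\Omega(|\log(u_i/v)|)$. Its value is then
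$$O\big((1-\gamma)/|\log(u_i/v)|\big).\tag7$$
To *claim $c_i\ne0$* means to claim either $u_i>1$ or $u_i<1$.

*The program.* Each round draws a letter uniformly from $\{\pm e_1,\pm e_2,\flat,\sharp\}$, independently of $\theta$. The letter $\pm e_i$ multiplies $u_i$ by $y^{\pm1}$. The agent then multiplies $u_i$ by $z^{-1}$, $1$ or $z$, and claims $1/z<u_i<z$. It can always make these claims true. Thus $(c_1,c_2)$ is a lazy simple random walk that the agent does not influence.

A finite mode starts at the first instruction and is updated as follows.

- At an increment of counter $i$, the letter $+e_i$ leads to the next instruction.
- On entering a test of counter $i$, the agent announces "zero", or announces "positive" and claims $c_i\ne0$. After "positive", the letter $-e_i$ leads to the positive branch. After "zero", the letter $\flat$ leads to the zero branch, and $-e_i$ leads to the mode $\mathsf{check}_i$.
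- On each entry to $\mathsf{check}_i$, the agent claims $c_i\ne0$. The letter $-e_i$ re-enters this mode.
- Every other letter causes a *reset*. This includes $\sharp$, and every letter in the mode $\mathsf{idle}$. The agent then either enters the first instruction, or enters $\mathsf{idle}$ and claims $c_i\neq0$ for an $i$ of its choice.
- The halting instruction leads to $\mathsf{bad}$.

*The machine halts in $n$ steps.* Let nature keep the program running until the first false claim. The planar walk is recurrent, so the letter $\sharp$ is almost surely drawn at the origin infinitely often. At each such time the agent either makes a false claim or starts the machine with correct counters.

In the latter case, with probability at least $6^{-2n}$, halting or a false claim occurs within $2n$ rounds. Indeed, the letters may follow the run until it halts or an announcement is wrong. A wrong "positive" is itself a false claim. A wrong "zero", followed by $c_i\le n$ letters $-e_i$, forces one.

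The times at which $\sharp$ is drawn at the origin do not depend on the policy. Using such times more than $2n$ rounds apart, the probability of halting or a false claim by round $t$ tends to one, uniformly over policies. After a false claim, nature enters its audit with probability at least $1-\delta$. Hence $\liminf V_\gamma\ge1-\delta$.

*The machine does not halt.* Let the agent announce truthfully and, at a reset, start the machine exactly when $c_1=c_2=0$. At instructions, $(c_1,c_2)$ is then the correct counter vector. In $\mathsf{check}_i$ we have $c_i<0$. So all claims can be made true, and the halting instruction is never reached.

If $N$ is a continued-fraction denominator of $\omega$, then $c\omega$ is at distance at least $1/(2N)$ from $\mathbb Z$ for all integers $0<|c|<N$ (Khinchin 1964). Put $1-\gamma=N^{-3/2}$.

By Kolmogorov's inequality, the walk stays in $(-N,N)^2$ for $N^{7/4}$ rounds with probability $1-O(N^{-1/4})$. While it does, every true claim has $|\log(u_i/v)|\ge(\log z)/(2N)$. By (7), an audit entered during that time has value $O(N^{-1/2})$. Later costs contribute at most $e^{-N^{1/4}}$.

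Thus $V_\gamma\to0$ along this sequence of discount factors, and the long-horizon value is zero. ∎
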